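\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\vv}{\mathbf v}
\newcommand{\ee}{\mathbf e}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Steklov eigenvalues of arbitrary ascent in homogeneous convex polygons and the order of multigrid correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which ascents occur in the Steklov eigenvalue problem of inverse scattering when the scatterer is a homogeneous absorbing polygon. For every wavenumber, every constant index with positive imaginary part and every $\alpha\ge2$, we construct a convex polygon with $\alpha+1$ vertices, large compared with the wavelength, that has an eigenvalue of ascent $\alpha$. The proof reduces the interaction of the corners to a nilpotent Lax matrix of the Toda lattice. At this eigenvalue the linear finite element method and the multigrid correction scheme converge with order exactly $2/\alpha$, provided the coarsest mesh is fine enough and a constant determined by the initial triangulation is nonzero. The last condition can always be met by subdividing one element.
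\end{abstract}

\section{Introduction}

Cakoni et al.\ propose Steklov eigenvalues as target signatures in inverse scattering in \cite{ccmm}. For an absorbing medium the problem is non-selfadjoint. Liu et al.\ analyze its finite element approximation in \cite{lst}. Building on \cite{lx}, Zhang, Bi and Yang give in \cite{zby} a multigrid correction scheme whose fine-grid systems are symmetric and positive definite. They prove optimal estimates for eigenvalues of ascent $\alpha=1$, and they test the scheme on polygons with the constant indices $4$ and $4+4i$. For ascent $\alpha$, the general theory \cite{bo} bounds the eigenvalue error of linear elements on a convex polygon only by $O(h^{2/\alpha})$. It is therefore natural to ask whether a homogeneous convex polygon can have an eigenvalue of large ascent, and whether the order is then really lost.

Earlier examples of high ascent adjust the coefficients. Gasser et al.\ tune a complex diffusion coefficient and an impedance numerically in \cite{ggs}. They reach ascent three on an interval and larger values in higher dimensions, and they observe the reduced orders in experiments. Ammari et al.\ study asymptotic exceptional points of resonator arrays with tuned gain and loss in \cite{adhly}. Xie and Zhang treat defective eigenvalues by multilevel correction in \cite{xz}, with upper bounds for the errors of the invariant subspace and of the eigenvalue mean. For selfadjoint Robin problems, eigenfunctions concentrated at corners are studied in \cite{lp,kh}, and Helffer and Pankrashkin compute the interaction of two corners in \cite{hp}. We know of no earlier result giving unbounded ascent with one fixed homogeneous material.

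In this paper we fix the wavenumber and a constant absorbing index, and vary only the polygon. Theorem 4.1 shows that every ascent $\alpha\ge2$ occurs on some large convex $(\alpha+1)$-gon, whose shape can be arbitrarily close to regular. It also realizes, up to a common shift, every small splitting of this eigenvalue. For the latter property $\alpha+1$ is the least possible number of vertices (Theorem 4.2). The angles give a real diagonal in a reduced tridiagonal matrix, and absorption lets the side lengths make the couplings imaginary. Nilpotent matrices of this form come from the critical point construction for the Toda lattice of Givental \cite{giv} and Rietsch \cite{rie}. Theorem 5.1 then gives the leading term of the error of the scheme of \cite{zby}, under the two mesh conditions stated in the abstract. Hence the hypothesis $\alpha=1$ in \cite{zby} cannot be dropped, and no positive order holds for all convex polygons, even for the index $4+4i$.

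We write $x\lesssim y$ if $x\le Cy$, where $C$ does not depend on the size parameter $R$ in Sections 3 and 4, or on the mesh sizes in Section 5.

\section{Preliminary}

Let $k>0$, let $n$ be a constant with $\operatorname{Im}n>0$, and let $\Omega\subset\mathbb R^2$ be a convex polygon with outward normal $\nu$. The eigenvalue problem is
\begin{equation}\label{pde}
\Delta u+k^2nu=0\ \text{ in }\Omega,\qquad \partial_\nu u+\lambda u=0\ \text{ on }\partial\Omega .
\end{equation}
Write $k^2n=-\mu^2$ with $m:=\operatorname{Re}\mu>0$. Then $\operatorname{Im}\mu\ne0$. We use the symmetric \emph{bilinear} forms
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mu^2uv),\qquad b(u,v)=\int_{\partial\Omega}uv,
\]
and the same notation on sectors and half-planes. The norms of $H^1$ and its dual are $\|\cdot\|_1$ and $\|\cdot\|_*$. The weak form of (\ref{pde}) is
\begin{equation}\label{weak}
a(u,v)+\lambda b(u,v)=0\qquad\forall v\in H^1(\Omega).
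\end{equation}
Since
\begin{equation}\label{coer}
\operatorname{Re}\big(\bar\mu\,a(u,\bar u)\big)=m\big(\|\nabla u\|_0^2+|\mu|^2\|u\|_0^2\big),
\end{equation}
the relation $a(Af,\cdot)=b(f,\cdot)$ defines an operator $A$ on $H^1$, which is compact on a polygon. The multiplicities and the ascent of $\lambda$ are those of the eigenvalue $-1/\lambda$ of $A$, or equivalently of the Neumann-to-Dirichlet operator. The sizes of the Jordan blocks are the partial multiplicities of the pencil $a+\lambda b$.

We need two facts on holomorphic families of Fredholm operators.
\begin{itemize}
\item[(F1)] On a connected open set, the dimension of the kernel is constant outside a discrete subset \cite[Section XI.8]{ggk}.
\item[(F2)] Partial multiplicities are unchanged by holomorphic invertible factors and by invertible direct summands. For a square matrix function, their sum is the order of the zero of the determinant \cite{gs}.
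\end{itemize}

Fix $\theta\in(0,\pi)$ and put
\[
s=\sin\tfrac\theta2,\qquad c=\cos\tfrac\theta2,\qquad B=a-\mu s\,b .
\]
For a bounded Lipschitz function $\chi$,
\begin{equation}\label{loc}
B(\chi w,v)=B(w,\chi v)+\int\nabla\chi\cdot(w\nabla v-v\nabla w).
\end{equation}
Let $S_\vartheta=\{x:|\arg x|<\vartheta/2\}$ and $\psi=e^{-\mu x_1}$. On $S_\theta$ we have $b(\psi,\psi)=1/(\mu c)$. For real $\mu$, the function $\psi$ is the known ground state of the sector (see \cite{lp}). We pass to complex $\mu$ by a form of the classical dilation argument.

\medskip\noindent{\bf Lemma 2.1.} On $S_\theta$,
\begin{equation}\label{sec}
\|w\|_1\le C\big(\|B(w,\cdot)\|_*+|b(w,\psi)|\big)\qquad\forall w\in H^1 .
\end{equation}
On $S_\vartheta$ with $\theta<\vartheta<\pi$, this holds without the last term. Both estimates persist, with uniform constants and the same $s$, under small changes of the opening angle.

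\noindent{\bf Proof.} In this proof $\mu$ ranges over the half-plane $\operatorname{Re}\mu>0$.

First let the domain be a half-plane. Define $w_0$ by $a(w_0,\cdot)=B(w,\cdot)$, so that $w=w_0+\mu sAw$. The Fourier transforms of the traces satisfy
\[
\Big(1-\frac{\mu s}{\sqrt{\xi^2+\mu^2}}\Big)\hat w=\hat w_0 .
\]
The multiplier tends to $1$ at infinity. It has no real zero, since a zero would give $\xi^2=-(1-s^2)\mu^2$. Thus the trace of $w$ is bounded in $L^2$ by $C\|w_0\|_1$, and (\ref{coer}) gives $\|w\|_1\le C\|B(w,\cdot)\|_*$.

On $S_\vartheta$ with $\theta\le\vartheta<\pi$, take a radial cutoff $\chi_0$ equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge2\rho$. Put $\chi_\pm=(1-\chi_0)(\frac12\pm\arg x/\vartheta)$. The three functions sum to $1$ and have gradients $O(1/\rho)$. Each $\chi_\pm w$ vanishes on one edge, so it extends by zero to the half-plane bounded by the line of the other edge. Apply the half-plane estimate to $\chi_\pm w$ and (\ref{coer}) to $\chi_0w$. With (\ref{loc}) we get
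\[
\|w\|_1\le C\big(\|B(w,\cdot)\|_*+\rho^{-1}\|w\|_1+\|\chi_0w\|_{0,\partial S_\vartheta}\big).
\]
For large $\rho$ the second term is absorbed, and the third is compact. So $w\mapsto B(w,\cdot)$ has finite-dimensional kernel and closed range. By symmetry it is Fredholm.

The map $w\mapsto w(t\,\cdot)$, $t>0$, identifies the kernels for $\mu$ and $t\mu$. The exceptional set in (F1) is therefore both discrete and a union of rays, so it is empty. It suffices to find the dimension of the kernel for real $\mu$. On both edges $\nu_1=-\sin(\vartheta/2)$, and integration by parts gives
\[
B(w,\bar w)=\int_{S_\vartheta}\big(|\partial_1w+\mu w|^2+|\partial_2w|^2\big)+\mu\big(\sin\tfrac\vartheta2-s\big)\int_{\partial S_\vartheta}|w|^2 .
\]
The dimension is thus $0$ for $\vartheta>\theta$ and $1$ for $\vartheta=\theta$. In the second case $\psi$ lies in the kernel for every $\mu$, and $b(\psi,\psi)\ne0$. Both estimates follow.

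Finally, the map $(x_1,x_2)\mapsto(x_1,tx_2)$ preserves $\psi$ and changes the forms by $O(|t-1|)$ in norm. This proves the last assertion. $\Box$

\section{Reduction to a tridiagonal matrix}

In this section we describe a family of $(N+1)$-gons and find their eigenvalues near $-\mu s$. Let $N\ge2$ and
\begin{equation}\label{theta}
\frac{N-2}{N}\pi<\theta<\frac{N-1}{N+1}\pi .
\end{equation}
Then $\theta_0=(N-1)\pi-N\theta$ lies in $(\theta,\pi)$. Let $\Omega_*$ be the polygon circumscribed about a circle, with vertices $\vv_0,\dots,\vv_N$ in counterclockwise order, angle $\theta_0$ at $\vv_0$, and angle $\theta$ at the other vertices. Scale it so that $|\vv_{j+1}-\vv_j|=1/c$ for $1\le j<N$. We write $\vv_{N+1}=\vv_0$.

Let $R\to\infty$ in the set
\[
\mathcal R=\big\{(l+\tfrac12)\pi/|\operatorname{Im}\mu|:\ l\in\mathbb N\big\},\qquad\text{and put}\quad \tau=\frac{c^2}{s}e^{-mR}.
\]
Thus $e^{-\mu R}=\pm ie^{-mR}$. Let $(d,\gamma)$ range over a compact subset of $\mathbb R^N\times\mathbb R^{N-1}$. Define the polygon $\Omega=\Omega(R,d,\gamma)$, with vertices again called $\vv_j$ and angles $\theta_j$, by
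\begin{equation}\label{poly}
\sin\frac{\theta_j}2=s+\tau d_j\quad(1\le j\le N),\qquad |\vv_{j+1}-\vv_j|=\frac{R+\gamma_j}{c}\quad(1\le j<N).
\end{equation}
The vertex $\vv_0$ is where the two remaining sides meet. Up to rigid motions $R^{-1}\Omega\to\Omega_*$, so $\Omega$ is a convex $(N+1)$-gon for large $R$. All limits below are uniform in $(d,\gamma)$.

For $1\le j\le N$, let $\ee_j$ be the inward unit bisector at $\vv_j$, and put
\[
\ell_j(x)=(x-\vv_j)\cdot\ee_j,\qquad u_j=e^{-\mu\ell_j}.
\]
Then $\ell_j\ge0$ on $\Omega$, $\Delta u_j=\mu^2u_j$ and $\|u_j\|_1\lesssim1$.

\medskip\noindent{\bf Lemma 3.1.} For large $R$ and all $w\in H^1(\Omega)$, we have $\|w\|_{0,\partial\Omega}\lesssim\|w\|_1$ and
\begin{equation}\label{gap}
\|w\|_1\lesssim\|B(w,\cdot)\|_*+\sum_{j=1}^N|b(w,u_j)| .
\end{equation}

\noindent{\bf Proof.} Triangulate $\Omega$ by joining its centroid to the vertices. For $0\le j\le N$, let $\chi_j$ be piecewise linear, with $\chi_j(\vv_l)=\delta_{jl}$ and value $1/(N+1)$ at the centroid. Then $\sum\chi_j=1$ and $|\nabla\chi_j|\lesssim1/R$. The function $\chi_jw$ vanishes on the sides not containing $\vv_j$, so it extends by zero to the sector at $\vv_j$. The trace inequalities of these sectors give the first claim.

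Now apply Lemma 2.1 to each $\chi_jw$, using its second estimate for $j=0$. By (\ref{loc}), the dual norm of $B(\chi_jw,\cdot)$ on the sector is $\lesssim\|B(w,\cdot)\|_*+R^{-1}\|w\|_1$. Also $|1-\chi_j|\lesssim|x-\vv_j|/R$, and $u_j$ decays exponentially in $|x-\vv_j|$. Hence
\[
|b(\chi_jw,u_j)-b(w,u_j)|\lesssim R^{-1}\|w\|_1 .
\]
Summing over $j$ and absorbing the terms $R^{-1}\|w\|_1$ gives (\ref{gap}). $\Box$

\medskip\noindent{\bf Lemma 3.2.} For $1\le j,l\le N$,
\begin{gather}
b(u_j,u_l)=\frac{\delta_{jl}}{\mu c}+o(1),\qquad \|B(u_j,\cdot)\|_*=o(\tau^{1/2}),\label{gram}\\
B(u_j,u_l)=o(\tau)+\begin{cases}\tau d_j/c,&l=j,\\ -(c/s)\,e^{-\mu(R+\gamma_j)},&l=j+1,\\ 0,&|l-j|\ge2 .\end{cases}\label{entries}
\end{gather}

\noindent{\bf Proof.} In $\Omega_*$ the vertices $\vv_1,\dots,\vv_N$ lie on a circle about the incenter, at angular spacing $\phi=\pi-\theta$, and $N\phi<2\pi$. Hence, in $\Omega_*$,
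\[
\ell_j(\vv_l)=\frac{1-\cos((l-j)\phi)}{1-\cos\phi}\qquad(1\le j,l\le N).
\]
This equals $1$ for $|l-j|=1$ and exceeds $1$ for $|l-j|\ge2$. For $1<j<N$, convexity gives $\ell_j(\vv_0)\ge1$. The tangent segments from $\vv_1$ and $\vv_N$ to the incircle have length $1/(2c)$, so $\ell_1(\vv_0)=\ell_N(\vv_0)>1/2$. Consequently there is $\kappa>1/2$ such that, in $\Omega$ and for large $R$,
\begin{equation}\label{geo}
\ell_j(\vv_l)>\kappa R\quad(0\le l\le N,\ l\ne j),\qquad \ell_j(\vv_l)>2\kappa R\quad(1\le l\le N,\ |l-j|\ge2).
\end{equation}
Note that $Re^{-2\kappa mR}=o(\tau)$.

Green's formula gives
\begin{equation}\label{green}
B(u_j,v)=-\mu\int_{\partial\Omega}(\ee_j\cdot\nu+s)\,u_jv .
\end{equation}
On the two sides at $\vv_j$ we have $\ee_j\cdot\nu+s=-\tau d_j$. On the other sides $|u_j|\le e^{-\kappa mR}$. For $l\ne j$ we have $|u_ju_l|\le e^{-\kappa mR}$ on all of $\partial\Omega$. These facts give (\ref{gram}) and the case $l=j$. If $|l-j|\ge2$, the affine function $\ell_j+\ell_l$ exceeds $2\kappa R$ at every vertex, hence everywhere. This gives the third case.

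Let $l=j+1$. In (\ref{green}) the two sides at $\vv_j$ contribute $O(\tau Re^{-\kappa mR})=o(\tau)$. The sides containing neither $\vv_j$ nor $\vv_{j+1}$ contribute $o(\tau)$ by (\ref{geo}). There remains the side from $\vv_{j+1}$ to $\vv_{j+2}$. Measured from the direction of $\vv_{j+1}-\vv_j$, this side has direction $\pi-\theta+o(1)$, and $\ee_j$ has direction $\theta/2+o(1)$. So on this side
\[
\ee_j\cdot\nu+s\to\sin\tfrac{3\theta}2+\sin\tfrac\theta2=2c\sin\theta .
\]
Along it, $\ell_j+\ell_{j+1}$ starts at $R+\gamma_j+O(R\tau)$, ends above $2\kappa R$, and has slope tending to $\cos\frac\theta2-\cos\frac{3\theta}2=2s\sin\theta$. Integrating the exponential gives the second case. $\Box$

\medskip Let $M(d,\gamma)$ be the symmetric tridiagonal matrix with diagonal $d$ and off-diagonal entries $\pm ie^{-\mu\gamma_j}$, where $\pm i=-e^{(m-\mu)R}$. The sign does not affect the characteristic polynomial.

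\medskip\noindent{\bf Theorem 3.1.} Fix $Z>0$. For large $R\in\mathcal R$ there is an $N\times N$ matrix function $M_R(\zeta)$, holomorphic near $|\zeta|\le Z$, with
\[
M_R(\zeta)=M(d,\gamma)-\zeta I+o(1)
\]
uniformly. For $|\zeta|\le Z$, the number $\lambda=-\mu(s+\tau\zeta)$ is an eigenvalue of (\ref{pde}) if and only if $\det M_R(\zeta)=0$. Its algebraic multiplicity is the order of this zero, and its geometric multiplicity is one.

\noindent{\bf Proof.} Put $B_\zeta=B-\mu\tau\zeta b$ and $X=\{w:b(w,u_j)=0,\ 1\le j\le N\}$. By (\ref{gram}),
\[
H^1(\Omega)=\operatorname{span}\{u_j\}\oplus X
\]
with uniformly bounded projections, and $\|B_\zeta(u_j,\cdot)\|_*=o(\tau^{1/2})$. Together with (\ref{gap}), this gives
\[
\|w\|_1\lesssim\sup_{0\ne v\in X}\frac{|B_\zeta(w,v)|}{\|v\|_1}\qquad\forall w\in X .
\]
By symmetry, the block of $B_\zeta$ on $X$ has a uniformly bounded inverse. Let $M_R(\zeta)$ be $c/\tau$ times the Schur complement of this block. Then
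\[
M_R(\zeta)_{jl}=\frac c\tau\big(B_\zeta(u_j,u_l)+o(\tau)\big),
\]
and Lemma 3.2 gives the limit. Block elimination and (F2) give the assertions on eigenvalues and algebraic multiplicity.

Deleting the first row and the last column of $M-\zeta I$ leaves a triangular matrix with diagonal entries $\pm ie^{-\mu\gamma_j}$. Its determinant is bounded away from zero. Hence $\operatorname{rank}M_R(\zeta)\ge N-1$ for large $R$. $\Box$

\section{Eigenvalues of arbitrary ascent}

In this section we choose $d$ and $\gamma$. For $d\in\mathbb C^N$ and $q\in(\mathbb C\setminus\{0\})^{N-1}$, put
\begin{equation}\label{rec}
p_0=1,\qquad p_1=\zeta-d_1,\qquad p_j=(\zeta-d_j)p_{j-1}+q_{j-1}p_{j-2}.
\end{equation}
Then $p_N(\zeta;d,q)$ is the characteristic polynomial of every tridiagonal matrix with diagonal $d$ whose opposite off-diagonal entries have products $-q_j$. For $M(d,\gamma)$ we have $q_j=e^{-2\mu\gamma_j}$.

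The construction in the next lemma is Givental's \cite{giv}, and the use of its positive critical point is due to Rietsch \cite{rie}. We give a proof because we also need the derivative.

\medskip\noindent{\bf Lemma 4.1.} There is a smooth map $d^*:(0,\infty)^{N-1}\to\mathbb R^N$ with injective differential such that $p_N(\zeta;d^*(q),q)=\zeta^N$.

\noindent{\bf Proof.} Let $F_1=0$ on $\mathbb R$, and for $x\in\mathbb R^N$ define
\[
F_N(x)=\min_{y\in\mathbb R^{N-1}}\Big\{\sum_{j=1}^{N-1}(f_j+g_j)+F_{N-1}(y)\Big\},\qquad f_j=e^{y_j-x_j},\quad g_j=e^{x_{j+1}-y_j}.
\]
Suppose $F_{N-1}$ is smooth, convex, nonnegative and invariant under adding a constant vector. Then the function in braces is coercive in $y$ and has positive definite Hessian in $y$. Its minimizer is unique and smooth in $x$, and $F_N$ inherits the four properties. Moreover
\[
\xi^TD^2F_N\,\xi=\min_{\eta\in\mathbb R^{N-1}}\Big\{\sum_j\big(f_j(\eta_j-\xi_j)^2+g_j(\xi_{j+1}-\eta_j)^2\big)+\eta^TD^2F_{N-1}\,\eta\Big\},
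\]
which vanishes only for constant vectors $\xi$. So $d^*=\nabla F_N(x)$ is a function of $q_j=e^{x_{j+1}-x_j}$, with injective differential.

At the minimizer, with the convention $g_0=f_N=0$,
\[
\partial_jF_N(x)=g_{j-1}-f_j,\qquad \partial_jF_{N-1}(y)=g_j-f_j .
\]
Let $L$ be the $N\times(N-1)$ matrix and $U$ the $(N-1)\times N$ matrix whose nonzero entries are
\[
L_{jj}=L_{j+1,j}=1,\qquad U_{jj}=-f_j,\qquad U_{j,j+1}=g_j .
\]
Both $LU$ and $UL$ are tridiagonal. The first has diagonal $\nabla F_N(x)$ and off-diagonal products $-f_jg_j=-e^{x_{j+1}-x_j}$. The second has diagonal $\nabla F_{N-1}(y)$ and products $-f_{j+1}g_j=-e^{y_{j+1}-y_j}$. By induction,
\[
\det(\zeta I-LU)=\zeta\det(\zeta I-UL)=\zeta^N.\qquad\Box
\]

\medskip Put $d^0=d^*(1,\dots,1)$; its entries sum to zero. On the real space
\[
\mathcal P=\Big\{(d,\gamma)\in\mathbb R^N\times\mathbb R^{N-1}:\ \sum d_j=0\Big\},
\]
of dimension $2N-2$, let $\Phi(d,\gamma)\in\mathbb C^{N-1}$ consist of the coefficients of $1,\zeta,\dots,\zeta^{N-2}$ in $\det(\zeta I-M(d,\gamma))$. The coefficient of $\zeta^{N-1}$ vanishes on $\mathcal P$.

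\medskip\noindent{\bf Lemma 4.2.} $\Phi(d^0,0)=0$, and $\Phi$ is a local diffeomorphism at $(d^0,0)$.

\noindent{\bf Proof.} The first claim is Lemma 4.1. By (\ref{rec}), Euclid's algorithm recovers $(d,q)$ holomorphically from the pair of monic polynomials $(p_N,p_{N-1})$. Both sets of data have complex dimension $2N-1$. So $(d,q)\mapsto p_N$ is a submersion, and the kernel of its differential has complex dimension $N-1$.

Let $D$ be the differential of $d^*$ at $(1,\dots,1)$; it is real and injective. By Lemma 4.1 and complex linearity, the kernel at $d=d^0$, $q=(1,\dots,1)$ contains
\[
\{(D\dot q,\dot q):\ \dot q\in\mathbb C^{N-1}\},
\]
so it equals this space. Hence a real vector $(\dot d,\dot\gamma)$ annihilated by the differential of $\Phi$ satisfies $\dot d=-2\mu D\dot\gamma$. Since $\operatorname{Im}\mu\ne0$, taking imaginary parts gives $D\dot\gamma=0$. Thus $\dot\gamma=0$ and $\dot d=0$. $\Box$

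\medskip\noindent{\bf Theorem 4.1.} Let $k>0$, let $n$ be a constant with $\operatorname{Im}n>0$, let $N\ge2$, and let $\theta$ satisfy (\ref{theta}). For every sufficiently large $R\in\mathcal R$ the following hold.
\begin{itemize}
\item[(i)] There is a convex $(N+1)$-gon $\Omega(R,d,\gamma)$ on which (\ref{pde}) has an eigenvalue $\lambda$ of geometric multiplicity one and ascent $N$. As $R\to\infty$, we have $(d,\gamma)\to(d^0,0)$ and $\lambda=-\mu s+o(\tau)$.
\item[(ii)] There is $\varepsilon_R>0$ such that, whenever $z_1,\dots,z_N\in\mathbb C$ satisfy $\sum z_j=0$ and $|z_j|<\varepsilon_R$, some convex $(N+1)$-gon has eigenvalues $\lambda'+z_1,\dots,\lambda'+z_N$ for some $\lambda'\in\mathbb C$. Each has a single Jordan block, whose size is the number of times it occurs in this list.
\end{itemize}

\noindent{\bf Proof.} By Lemma 4.2, $\Phi$ maps a compact neighborhood $\mathcal K\subset\mathcal P$ of $(d^0,0)$ homeomorphically onto a ball $\{|x|\le r\}$. Choose $Z$ larger than the spectral radius of $M(d,\gamma)$ on $\mathcal K$.

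By Theorem 3.1 and Rouch\'e's theorem, $\det M_R$ has exactly $N$ zeros $\zeta_j$ in $|\zeta|<Z$, and none on the circle. Let $\hat\zeta$ be their mean. Let $\Phi_R(d,\gamma)$ consist of the coefficients of $1,\dots,\zeta^{N-2}$ in $\prod_j(\zeta-\zeta_j+\hat\zeta)$. Then $\hat\zeta\to0$ and $\Phi_R\to\Phi$ uniformly on $\mathcal K$.

For fixed $R$ the map $\Phi_R$ is continuous. Indeed, pull the problem back to a fixed polygon by piecewise affine maps. The compact operator $A$ is then norm continuous in $(d,\gamma)$, so its nonzero eigenvalues, counted algebraically, vary continuously.

Take $R$ so large that $|\Phi_R-\Phi|\le r/2$ on $\mathcal K$, and let $|y|\le r/2$. The map
\[
x\mapsto y+x-\Phi_R(\Phi^{-1}(x))
\]
sends the ball into itself. By Brouwer's theorem, $\Phi_R(d,\gamma)=y$ for some $(d,\gamma)\in\mathcal K$. Let $y$ be the coefficient vector of $\prod_j(\zeta+z_j/(\mu\tau))$. Then Theorem 3.1 gives (ii), with $\lambda'=-\mu(s+\tau\hat\zeta)$.

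The choice $y=0$ gives (i). In this case $\Phi(d,\gamma)\to0$, so $(d,\gamma)\to(d^0,0)$. $\Box$

\medskip As $\theta$ tends to its upper bound in (\ref{theta}), $\Omega_*$ tends to a regular polygon. By scaling, one may also keep the polygon of unit size and let the wavenumber be large, with the same $n$.

\medskip\noindent{\bf Theorem 4.2.} Fix $k$ and $n$ as above. Consider all vectors $(\lambda_j-\lambda_N)_{j<N}$, where $\lambda_1,\dots,\lambda_N$ are eigenvalues of one convex polygon with at most $N$ vertices. They form a set of measure zero in $\mathbb C^{N-1}$. Hence the number of vertices in Theorem 4.1(ii) cannot be reduced.

\noindent{\bf Proof.} Up to rigid motions, convex polygons with $V$ vertices are parametrized by $t$ in an open subset of $\mathbb R^{2V-3}$. After the piecewise affine pullback, $A$ is real analytic in $t$. Locally the eigenvalues are therefore the roots of a monic polynomial with real analytic coefficients.

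So the tuples $(t,\lambda_1,\dots,\lambda_N)$ form a real analytic set with discrete fibers over $t$. Such a set is a countable union of manifolds of dimension at most $2V-3$. Since $2V-3<2N-2$, its image under a linear map to $\mathbb C^{N-1}$ has measure zero. $\Box$

\medskip Theorem 4.2 does not exclude an accidental block of size $N$ on a polygon with fewer vertices. We make no claim about such blocks.

\section{Multigrid correction scheme at a defective eigenvalue}

In this section $\Omega$ is any fixed convex polygon, and $\lambda$ is an eigenvalue of geometric multiplicity one and ascent $\alpha$. Let $\varphi_0,\dots,\varphi_{\alpha-1}$ be a Jordan chain of the pencil, and put
\[
L_z=a+(\lambda+z)b,\qquad Y(z)=\sum_{j=0}^{\alpha-1}z^j\varphi_j,\qquad g=b(\varphi_{\alpha-1},\cdot).
\]
The chain equations say that
\begin{equation}\label{chain}
L_z(Y(z),\cdot)=z^\alpha g .
\end{equation}
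We have $\beta:=g(\varphi_0)\ne0$, since otherwise the Fredholm alternative would extend the chain. By convexity, $\varphi_j\in H^2(\Omega)$ (see \cite{gri} and \cite[Lemma 2.1]{zby}).

Let $\mathcal T$ be a triangulation of $\Omega$. For $h=2^{-l}$, let $V_h$ be the linear element space on its $l$th regular refinement, with nodal interpolation $I_h$. Put
\[
\tilde a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv).
\]
Let $\tilde P_W$ be the $H^1$-orthogonal projection onto a subspace $W$, and write $\tilde P_h$ when $W=V_h$. Distances are measured in $H^1$. The radius $r>0$ is a small number fixed below.

\medskip\noindent{\bf Algorithm 5.1.} (Multigrid correction scheme of \cite{zby})

\noindent{\bf Step 1.} Put $W_H=V_H$. Find the Galerkin eigenpairs $(\lambda^c_{j,H},u^c_{j,H})$ of (\ref{weak}) in $W_H$ with $|\lambda^c_{j,H}-\lambda|<r$.

\noindent{\bf Step 2.} For $h=H,H/2,\dots$, find $\tilde u_j\in V_{h/2}$ such that
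\begin{equation}\label{corr}
\tilde a(\tilde u_j,v)=-\lambda^c_{j,h}b(u^c_{j,h},v)+(k^2n+1)\int_\Omega u^c_{j,h}v\qquad\forall v\in V_{h/2}.
\end{equation}
Put $W_{h/2}=V_H+\operatorname{span}\{\tilde u_j,\overline{\tilde u_j}\}_j$. Find the Galerkin eigenpairs $(\lambda^c_{j,h/2},u^c_{j,h/2})$ in $W_{h/2}$ with eigenvalues in the same disc.

\medskip This is \cite[Algorithm 4.1]{zby}, with its dual correction read as the adjoint of (\ref{corr}). Since the forms are symmetric, the dual functions are the complex conjugates of the primal ones.

Put $C_z(w,v)=L_z(w,v)+g(w)g(v)$. If $C_0(w,\cdot)=0$, testing with $\varphi_0$ gives $g(w)=0$. Then $w$ is a multiple of $\varphi_0$, so $w=0$. By the Fredholm alternative $C_0$ is invertible. Fix $r$ so that, for $|z|\le r$, the form $C_z$ is invertible and $\omega(z):=z^\alpha+g(Y(z))\ne0$. Note that $\omega(0)=\beta$ and $C_z(Y(z),\cdot)=\omega(z)g$.

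Let $|w|=\|w\|_{0,\Omega}+\|w\|_{0,\partial\Omega}$ and
\[
\eta=\eta(H)=\sup\{|w|:\ \|w\|_1=1,\ \tilde P_Hw=0\}.
\]
By compactness, $\eta\to0$ as $H\to0$.

\medskip\noindent{\bf Lemma 5.1.} Let $H$ be small, and let $W\supset V_H$ be a finite-dimensional subspace of $H^1(\Omega)$ closed under conjugation. Put $\delta=\max_j\dist(\varphi_j,W)$ and $e=\varphi_0-\tilde P_W\varphi_0$. For $|z|\le r$, the $C_z$-Galerkin approximation $Y_W(z)\in W$ of $Y(z)$ exists and is holomorphic, and $|Y-Y_W|\lesssim\eta\delta$. There is a holomorphic function
\begin{equation}\label{f}
f_W(z)=z^\alpha+\beta^{-1}\tilde a(e,e)+O\big((\eta+|z|)\delta^2\big)
\end{equation}
such that $\lambda+z$ is a Galerkin eigenvalue in $W$ if and only if $f_W(z)=0$. The eigenspace is then spanned by $Y_W(z)$. The constants do not depend on $W$.

\noindent{\bf Proof.} Write $C_z(w,v)=\tilde a((I+K_z)w,v)$. Then $|\tilde a(K_zw,v)|\lesssim|w||v|$, so
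\[
\|K_zw\|_1\lesssim|w|,\qquad \|(I-\tilde P_W)K_z\|\lesssim\eta .
\]
Thus $I+\tilde P_WK_z$ is uniformly invertible, $Y_W$ exists, and
\[
e_z:=Y-Y_W=(I+\tilde P_WK_z)^{-1}(I-\tilde P_W)Y .
\]
It follows that
\begin{equation}\label{ez}
\|e_z-(I-\tilde P_W)Y\|_1\lesssim|(I-\tilde P_W)Y|\lesssim\eta\delta .
\end{equation}
Hence $|e_z|\lesssim\eta\delta$ and $\|e_z-e\|_1\lesssim(\eta+|z|)\delta$.

Put $f_W(z)=z^\alpha+g(e_z)$. By symmetry and Galerkin orthogonality,
\[
\omega\,g(e_z)=C_z(Y,e_z)=C_z(e_z,e_z),
\]
and (\ref{f}) follows. For $v\in W$,
\[
L_z(Y_W,v)=\big(\omega-g(Y_W)\big)g(v)=f_W(z)g(v).
\]
For small $H$ we have $g(\tilde P_W\varphi_0)\ne0$, so $g|_W\ne0$ and $Y_W\ne0$. Finally, if $w\in W$ and $L_z(w,\cdot)=0$ on $W$, then $C_z(w,\cdot)=g(w)g$ on $W$. Therefore $w=g(w)Y_W/\omega$. $\Box$

\medskip The number $\tilde a(e,e)$ is complex and might be small through cancellation. The next lemma deals with this.

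\medskip\noindent{\bf Lemma 5.2.} The limit
\[
E(\mathcal T)=\lim_{h\to0}h^{-2}\,\tilde a(\varphi_0-\tilde P_h\varphi_0,\ \varphi_0-\tilde P_h\varphi_0)
\]
exists. Every triangulation can be subdivided inside one element so that $E\ne0$.

\noindent{\bf Proof.} We first recall the classical superconvergence argument (cf.\ \cite{or}). Let $\varphi$ be smooth and $v\in V_h$. In $K\in\mathcal T$, express $\nabla v$ through the derivatives of $v$ along two edge directions. For each direction, pair the small triangles that share an edge in that direction. The corresponding derivative of $v$ is constant on each of the resulting parallelograms.

If $\varphi$ is quadratic, $\varphi-I_h\varphi$ has equal values on opposite sides of such a parallelogram, so its gradient has integral zero there. For smooth $\varphi$ this integral is thus $O(h^4)$. The unpaired triangles have total area $O(h)$. Hence
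\[
|\tilde a(\varphi-I_h\varphi,v)|\le C_\varphi h^{3/2}\|v\|_1,
\]
and so $\|(\tilde P_h-I_h)\varphi\|_1=o(h)$. By density and the bound $\|\varphi-I_h\varphi\|_1\lesssim h\|\varphi\|_2$, the last relation holds for every $\varphi\in H^2(\Omega)$.

For a quadratic polynomial $p$, let $Q_K(D^2p)$ be the mean over $K$ of $\nabla(p-I_Kp)\cdot\nabla(p-I_Kp)$, where $I_K$ is linear interpolation on $K$. Each small triangle in $K$ is a translate of $\pm hK$. Taylor expansion and the same density argument give
\[
E(\mathcal T)=\sum_{K\in\mathcal T}\int_KQ_K(D^2\varphi_0).
\]

Now take the unit square and $p=\frac12p_{11}x_1^2+p_{12}x_1x_2+\frac12p_{22}x_2^2$. For the two choices of diagonal, the interpolation errors are
\[
\tfrac12p_{11}x_1(x_1-1)+\tfrac12p_{22}x_2(x_2-1)+p_{12}w_\pm ,
\]
where $w_+=x_1x_2-\min(x_1,x_2)$ and $w_-(x_1,x_2)=-w_+(1-x_1,x_2)$. The functions $w_\pm$ vanish on the boundary, have equal Dirichlet integrals, and satisfy $\int w_\pm=\mp\frac1{12}$. Integration by parts shows that the two bilinear energies differ by $p_{12}(p_{11}+p_{22})/3$.

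Place a square of side $t$ about a point $x$ inside an element. Triangulate the rest of that element without further vertices. The two diagonals of the square give two triangulations of $\Omega$, whose values of $E$ differ by
\[
\tfrac13t^4\,\partial_1\partial_2\varphi_0(x)\,\Delta\varphi_0(x)+o(t^4).
\]
It remains to choose $x$ and the axes so that this product is nonzero. Suppose $\partial_1\partial_2\varphi_0\equiv0$ for all orthonormal axes. Then $D^2\varphi_0$ is everywhere a multiple of the identity, which forces $\Delta\varphi_0=\mu^2\varphi_0$ to be constant, and hence $\varphi_0=0$. So for some axes both factors are nonzero real analytic functions, and their product is nonzero on a dense set. For such an $x$ and small $t$, one of the two triangulations has $E\ne0$. $\Box$

\medskip\noindent{\bf Theorem 5.1.} Let $\lambda$ be an eigenvalue of (\ref{pde}) on a convex polygon, with geometric multiplicity one and ascent $\alpha$. Assume $E=E(\mathcal T)\ne0$, and let $\zeta_1,\dots,\zeta_\alpha$ be the roots of $\zeta^\alpha=-E/\beta$. If $H$ is small enough, Algorithm 5.1 produces exactly $\alpha$ distinct eigenvalues on every level $h\le H$. With a suitable numbering,
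\begin{equation}\label{order}
\lambda^c_{j,h}=\lambda+h^{2/\alpha}\big(\zeta_j+o(1)\big),\qquad j=1,\dots,\alpha,
\end{equation}
where $o(1)\to0$ as $H\to0$, uniformly in $h\le H$. In particular, for each fixed small $H$,
\[
h^{2/\alpha}\lesssim|\lambda^c_{j,h}-\lambda|\lesssim h^{2/\alpha}\qquad\forall h\le H .
\]
The case $h=H$ is the direct finite element method.

\noindent{\bf Proof.} Choose $C_0$ with $\dist(\varphi_j,V_h)\le C_0h$ for all $j$ and $h$. We prove by induction on the level that
\begin{equation}\label{ind}
\max_j\dist(\tilde P_h\varphi_j,W_h)\le\varepsilon h,\qquad \varepsilon=C_1(\eta+H).
\end{equation}
The constant $C_1$ is chosen below, and $H$ is then taken so small that $\varepsilon\le1$. For $h=H$ the left side is zero.

Assume (\ref{ind}), and apply Lemma 5.1 to $W=W_h\subset V_h$. Then $\delta\le(C_0+1)h$ and $\|e-(\varphi_0-\tilde P_h\varphi_0)\|_1\le\varepsilon h$. Thus $f_W=z^\alpha+O(h^2)$ on $|z|\le r$. By Lemma 5.2, for bounded $\zeta$,
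\[
h^{-2}f_W(h^{2/\alpha}\zeta)=\zeta^\alpha+E/\beta+o(1).
\]
By Rouch\'e's theorem, $f_W$ has exactly $\alpha$ zeros $z_j$ in the disc. They are simple, and $z_j=h^{2/\alpha}(\zeta_j+o(1))$. This is (\ref{order}) on level $h$.

The eigenfunctions $Y_W(z_j)$ may be nearly parallel, so we pass to the next level by interpolation in $z$. Define $J_z$ and $G$ by
\[
\tilde a(J_zw,\cdot)=\tilde a(w,\cdot)-L_z(w,\cdot),\qquad \tilde a(G,\cdot)=g .
\]
Then $\|J_zw\|_1\lesssim|w|$, and $J_zY=Y-z^\alpha G$ by (\ref{chain}). Put
\[
F(z)=J_zY_W(z)+f_W(z)G=Y-J_z(Y-Y_W)+(f_W-z^\alpha)G .
\]
By Lemma 5.1, $\|F-Y\|_1\lesssim(\eta+h)h$ on $|z|\le r$. By (\ref{corr}), $\tilde u_j$ is a nonzero multiple of $\tilde P_{h/2}F(z_j)$.

Let $p(z)=\prod_j(z-z_j)$. The polynomial of degree less than $\alpha$ that interpolates $F$ at the $z_j$ is
\[
\Pi F(z)=\frac1{2\pi i}\oint_{|t|=r}\frac{p(t)-p(z)}{(t-z)p(t)}F(t)\,dt .
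\]
Its coefficients lie in the span of the $F(z_j)$. Since $\Pi Y=Y$ and $|z_j|\le r/2$, they differ from $\varphi_0,\dots,\varphi_{\alpha-1}$ by $O((\eta+h)h)$. Applying $\tilde P_{h/2}$, we obtain
\[
\max_j\dist(\tilde P_{h/2}\varphi_j,W_{h/2})\le C_2(\eta+H)h .
\]
Here $C_2$ does not depend on $C_1$, because this estimate used only $\delta\le(C_0+1)h$. The choice $C_1=2C_2$ closes the induction. $\Box$

\medskip Theorem 4.1, Lemma 5.2 and Theorem 5.1 together answer the question of the introduction. For each $k>0$, each constant absorbing index and each $\alpha\ge2$, there are a convex $(\alpha+1)$-gon, an eigenvalue and an initial triangulation for which the scheme has order exactly $2/\alpha$, for every sufficiently fine coarsest mesh.

\section{Examples}

In this section we take $k=1$ and $n=4+4i$, so that $\mu\approx0.9102-2.1974i$. The values below come from closed formulas; no finite element computation is reported.

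On the square $(-R/\sqrt2,R/\sqrt2)^2$, the sum and the alternating sum of the four corner exponentials are exact eigenfunctions. Their eigenvalues are
\[
-\frac\mu{\sqrt2}\tanh\frac{\mu R}2\qquad\text{and}\qquad-\frac\mu{\sqrt2}\coth\frac{\mu R}2 .
\]
For $R=1$ these are approximately $0.6866+2.4953i$ and $-0.9501+0.5401i$, the first and last eigenvalues listed in \cite[Table 4]{zby}. For large $R$ they equal $-\frac\mu{\sqrt2}(1\mp2e^{-\mu R}+\cdots)$. This agrees with the coupling in (\ref{entries}), since each corner has two neighbors.

Now let $R=(l+\frac12)\pi/|\operatorname{Im}\mu|\approx1.4297\,(l+\frac12)$ with $l$ large. For $N=2$ we have $d^0=(-1,1)$. So for any $\theta\in(0,\pi/3)$, ascent $2$ occurs on a triangle with base $(R+o(1))/c$ and base angles given by
\[
\sin\frac{\theta_{1,2}}2=s\mp\tau+o(\tau).
\]
For $N=3$ we have $d^0=(-\sqrt2,0,\sqrt2)$. Taking $\theta$ just below $\pi/2$ gives large quadrilaterals, arbitrarily close in shape to the square, with an eigenvalue of ascent $3$. Under the mesh conditions of Theorem 5.1, the orders of convergence in these two cases are $1$ and $2/3$. The proof gives no explicit lower bound for $l$.

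\end{document}
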